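\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[T1]{fontenc}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{Asymptotically optimal stratification with take-all strata\\ for one and two variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve, asymptotically in the number of strata, the problem of choosing the strata and the sample allocation together, with the finite population correction and the upper bounds on sample sizes retained. The population is described by a density $f$ of the $d$ study variables, the overall sampling fraction is fixed, and sample sizes need not be integers. For $d=1$ and $d=2$, for every density and with arbitrary measurable strata, we find the exact leading term of the minimal variance. In the limit, the region where $f$ is below an explicit threshold is enumerated completely, and sampling fractions strictly between $d/(d+2)$ and $1$ disappear. For $d=2$ the limit is attained by regular hexagons where the sampling fraction is at most $5/12$. Where it is larger, the corners of the hexagons go to the {\em take-all} stratum. The lower bound rests on an extension of Fejes T\'oth's inequality for second moments to cells with different weights. It also shows that, for compactly supported densities in the plane, hexagons are asymptotically optimal under the classical Neyman allocation.
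\end{abstract}

\section{Introduction}

A stratified design consists of a partition of the population and an allocation of the sample. For a given partition the best allocation is known. The formula of Neyman (1934) has to be corrected by declaring some strata {\em take-all}, see Stenger and Gabler (2005). Weso\l owski, Wieczorkowski and W\'ojciak (2021) proved that the recursive Neyman algorithm selects these strata correctly. One motivation for their work is that allocation is the inner step of iterative searches for a good partition. The present paper concerns the optimum which such searches try to reach.

The theory of optimal strata goes back to Dalenius (1950). Its best known result, the cum$\sqrt f$ rule of Dalenius and Hodges (1959), treats one variable and many strata. It ignores both the finite population correction and the upper bounds on sample sizes. Glasser (1962) derived the cut-off between one sampled stratum and a {\em take-all} stratum. Lavall\'ee and Hidiroglou (1988) and Hedlin (1998) obtained necessary conditions for several intervals followed by a {\em take-all} stratum of large units. Optimal stratification with two variables was considered already by Ghosh (1963). In practice the joint problem is handled by numerical search, see Baillargeon and Rivest (2011) and the review of Ballin and Barcaroli (2026). We are not aware of a solution with the upper bounds retained, even an asymptotic one for a single variable.

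Suppose that each of $N$ units carries a vector of $d$ study variables, and that $n_h$ of the $N_h$ units of stratum $h$ are drawn by simple random sampling without replacement. The variances of the usual estimators of the $d$ totals add up to
$$
N\sum_h \tfrac{N_h}{N}\left(\tfrac{N_h}{n_h}-1\right)S_h^2,
$$
where $S_h^2$ is the sum of the $d$ variances in the stratum. Following Dalenius, we describe a large population by a probability density $f$ on $\R^d$, and we stratify on the study variables. Let $Y$ have density $f$. For a Borel set $U_h\subseteq\R^d$ put
$$
W_h=\P(Y\in U_h),\qquad \mu_h=\E(Y\mid Y\in U_h),\qquad \sigma_h^2=\E(|Y-\mu_h|^2\mid Y\in U_h).
$$
The sampling fraction $n_h/N_h$ becomes a real number $q_h$.

\begin{problem}\label{probl}
{\em Given $f$, an integer $K$ and $\varphi\in(0,1)$, minimize
\begin{equation}\label{var}
D^2=\sum_{h=1}^K W_h\left(\tfrac1{q_h}-1\right)\sigma_h^2
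\end{equation}
over Borel partitions $U_1,\ldots,U_K$ of $\R^d$ and numbers $q_1,\ldots,q_K$, subject to
$$
\sum_{h=1}^K W_hq_h\le\varphi\qquad\mbox{and}\qquad 0<q_h\le 1,\quad h=1,\ldots,K.
$$}
\end{problem}

A stratum is called {\em sampled} if $W_h>0$ and $q_h<1$. The other strata contribute zero to \eqref{var}, whether or not they have finite moments. We denote the infimum in Problem \ref{probl} by $D_K^2$.

For $d\in\{1,2\}$ and $K\to\infty$, (a) we find the leading term of $D_K^2$ and designs which attain it, (b) we determine the limiting sampling fractions of every asymptotically optimal sequence of designs, and (c) we draw consequences for uniform populations, for separate precision targets and for the classical Neyman allocation.

The solution is built from a family of periodic patterns. From now on $d\in\{1,2\}$, $|A|$ is the length or area of a set $A$, and
$$
\bar p=\tfrac{d}{d+2}.
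$$
For $0<p\le\bar p$ we define a {\em tile} $H_p$, centred at the origin, and its {\em sampled part}
\begin{equation}\label{cp}
C_p=H_p\cap\{z:\,|z|^2\le 1/p\}.
\end{equation}
\begin{itemize}
\item If $d=1$, then $H_p=C_p=[-\sqrt3,\sqrt3]$.
\item If $d=2$ and $p\le 5/12$, then $H_p=C_p$ is a regular hexagon with squared inradius $9/5$.
\item If $d=2$ and $5/12\le p\le 1/2$, then $H_p$ is a regular hexagon with squared inradius $p^{-1}\cos^2\alpha$, where $\alpha\in[0,\pi/6]$ solves
\begin{equation}\label{alpha}
p=\frac12-\frac{2\sin^3\alpha\cos\alpha}{A(\alpha)},\qquad A(\alpha)=\pi-6\alpha+3\sin2\alpha .
\end{equation}
\end{itemize}
In \eqref{alpha}, $A(\alpha)$ is the area of the intersection of the unit disc with a concentric regular hexagon of inradius $\cos\alpha$. The expression for $p$ is the mean of $|z|^2$ over this intersection, and it decreases strictly from $1/2$ to $5/12$. Hence in all three cases
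\begin{equation}\label{norm}
\int_{C_p}|z|^2\,dz=|C_p|.
\end{equation}
With this normalization, the inequality in \eqref{cp} is Glasser's cut-off rule. Let
$$
u(p)=\frac{|C_p|}{|H_p|},\qquad \ell(p)=\frac1{p^d|H_p|},\qquad \kappa(p)=\tfrac2d\,p^{d+1}(1-p)\,|C_p|.
$$
These functions are continuous, $u$ is non-increasing, and $\kappa$ increases strictly from $\kappa(0+)=0$. (In the third case $\kappa(p)=p^2(1-p)A(\alpha)$, and $A$ is decreasing.)

For $c>0$ define $p_c:[0,\infty)\to(0,\bar p\,]$ by
\begin{equation}\label{pc}
b\,\kappa(p_c(b))=c\,\kappa(\bar p)\quad\mbox{for } b\ge c,\qquad p_c(b)=\bar p\quad\mbox{for } b\le c.
\end{equation}
We write $p(y)=p_c(f(y))$. In integrals over the population, $p$, $u$ and $\ell$ stand for $p(y)$, $u(p(y))$ and $\ell(p(y))$. The {\em threshold} $c$ and a Borel set $S$ are chosen so that
\begin{equation}\label{thr}
\{f>c\}\subseteq S\subseteq\{f\ge c\},\qquad \int_S u(1-p)f=1-\varphi .
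\end{equation}
This is possible, and it determines $c$ and $|S\cap\{f=c\}|$. Indeed, the integral of $u(1-p)f$ over $\{f>c\}$ is a right-continuous function of $c$. It decreases from $1$ to $0$, strictly while it is positive, and its left limit is the integral over $\{f\ge c\}$. Finally, put
\begin{equation}\label{LJ}
\gamma=c\,\kappa(\bar p),\qquad \Lambda=\int_S\ell,\qquad J=\int_S up(1-p)f .
\end{equation}
Since $\kappa\ell=\frac2d\,up(1-p)$, we have $J=\frac d2\gamma\Lambda$. In particular $0<\Lambda<\infty$.

\begin{theorem}\label{main}
Let $d\in\{1,2\}$. For every probability density $f$ on $\R^d$ and every $\varphi\in(0,1)$,
$$
\lim_{K\to\infty}K^{2/d}D_K^2=\Lambda^{2/d}J .
$$
\end{theorem}

No smoothness or moment condition is needed. The designs which attain the limit look as follows. Let $\eps=(\Lambda/K)^{1/d}$. Near a point $y\in S$, tile the space with translates of $\eps pH_p$, where $p=p(y)$. In each tile, the translate of $\eps pC_p$ is a stratum with sampling fraction $p$. Everything else forms one {\em take-all} stratum. For $d=2$, as the density falls to $c$, the sampled strata thus change from hexagons through rounded hexagons to the discs of a densest packing.

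The next theorem shows that these sampling fractions are forced.

\begin{theorem}\label{gap}
Let $d\in\{1,2\}$. For each $K$ take a design which is feasible in Problem \ref{probl}, and assume that $K^{2/d}D^2\to\Lambda^{2/d}J$. Let $q^{K}(y)$ be the sampling fraction of the stratum containing $y$. Then:
\begin{enumerate}
\item[(i)] $\min\{1-q^K(Y),\,|q^K(Y)-p(Y)|\}\to0$ in probability, and $q^K(Y)\to1$ in probability on the event $\{f(Y)<c\}$;
\item[(ii)] $\P(Y\in B,\ q^K(Y)\le 3/4)\to\int_B uf$ for every Borel set $B\subseteq\{f>c\}$.
\end{enumerate}
In particular, for every $\eta>0$, the share of the population sampled at a rate in $[\bar p+\eta,\,1-\eta]$ tends to zero.
\end{theorem}

For given strata, an optimal sampling fraction can be any number in $(0,1]$. When many strata are optimized together with the allocation, the fraction jumps to $1$ from $1/3$ for one variable, and from $1/2$ for two variables, whatever the density.

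The main difficulty is the lower bound for $d=2$. If all $q_h$ are equal, \eqref{var} is a quantization error, see Graf and Luschgy (2000). The best strata are then Voronoi polygons, and hexagons are optimal by the moment theorem of Fejes T\'oth (1972), see also Gruber (1999). Bourne, Peletier and Theil (2014) and Bourne and Cristoferi (2021) extended this to problems with additive weights, in which the cells are still convex polygons. Bourne, Schmitzer and Wirth (2018) treated a bounded loss common to all centres, and found that regions of low density may receive no centres. Their result is the closest analogue of Theorem \ref{main} known to us. In Problem \ref{probl}, each stratum has its own multiplicative weight $1/q_h-1$. The competing strata are therefore bounded by circular arcs, and they may be disconnected or have holes. We avoid these shapes by slicing the loss into level sets. Every level set is a union of discs, and each of them can be estimated with its own polygonal partition.

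The resulting inequality is proved in Section 2. Theorems \ref{main} and \ref{gap} are proved in Sections 3 and 4, and Section 5 contains their consequences. The estimate for unions of discs is proved in the Appendix.

\section{The honeycomb inequality}

For $0<q<1$ let
$$
g_q(y)=(1-q)\left(1-\tfrac{|y|^2}{q}\right)=(1-q)-\left(\tfrac1q-1\right)|y|^2 .
$$
This is the sample saved, less the variance incurred, when a unit at distance $|y|$ from its stratum mean is sampled at rate $q$ instead of being enumerated. By \eqref{norm}, the mean of $g_p$ over $pC_p$ is $(1-p)^2$. Put
\begin{equation}\label{M}
M(p)=u(p)(1-p)^2-\kappa(p)\ell(p)=u(p)(1-p)(1-p/\bar p).
\end{equation}
Thus $M(p)$ is the net gain per unit volume of the pattern with parameter $p$, when each stratum costs $\kappa(p)$. We shall show that no arrangement does better at this price. We need the following bound, in which $t_+=\max\{t,0\}$.

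\begin{lemma}\label{discs}
Let $\Omega$ be a convex polygon with at most six sides, and let $B_h$ be finitely many discs with squared radii $\rho_h\ge0$. For all $\lambda\in(0,1)$ and $r>0$,
$$
\Big|\Omega\cap\bigcup_h B_h\Big|\le\lambda|\Omega|+\Big(\pi-6\arctan\tfrac{\lambda}{\sqrt3}\Big)\sum_h\rho_h+\tfrac25\sum_h\left(|\rho_h-r|-\tfrac r6\right)_+ .
$$
\end{lemma}

The useful feature of this bound is that the last term vanishes for $\rho_h$ in a whole neighbourhood of $r$.

\begin{theorem}\label{honey}
Let $\Omega$ be a bounded interval if $d=1$, and a convex polygon with at most six sides if $d=2$. Let $0<p\le\bar p$. For every finite system of points $\mu_h\in\R^d$ and numbers $q_h\in(0,1)$,
\begin{equation}\label{key}
\int_\Omega\max_h\, g_{q_h}(y-\mu_h)_+\,dy\le M(p)\,|\Omega|+\kappa(p)\sum_h\left(1-\tfrac{(q_h-p)^2}{20}\right).
\end{equation}
\end{theorem}

\begin{proof}
Write $H$, $C$, $u$ for $H_p$, $C_p$, $u(p)$. With $q\in(0,1)$ associate
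$$
\delta=\frac{q-p}{p(1-p)},\qquad x=\frac{q(1-p)}{p(1-q)}=1+\frac{\delta}{1-p\delta}.
$$
Then $1-p\delta>0$ and $g_q(pz)=p(1-p)\left(1/p-\delta-|z|^2/x\right)$. For fixed $\delta$, the ratio $\delta/(1-p\delta)$ is non-decreasing in $p$ while its denominator is positive. Comparing $p$ with $0$ and with $1/t$, we get
\begin{equation}\label{x}
x\ge1+\delta,\qquad x\left(1-\tfrac\delta t\right)\le1+\left(1-\tfrac1t\right)\delta\quad\mbox{for }\ \delta_+<t\le \tfrac1p .
\end{equation}

Let $\Omega'=\Omega/p$ and $Q(z)=\min_h\left(\delta_h+|z-\mu_h/p|^2/x_h\right)$. Let $T=3$ if $d=1$, and $T=\min\{1/p,12/5\}$ if $d=2$. It suffices to prove that
\begin{equation}\label{red}
\int_{\Omega'}(T-Q)_+\le u\left(T-\tfrac1{\bar p}\right)|\Omega'|+\tfrac2d\,|C|\sum_h\left(1-\tfrac{\min\{\delta_h^2,1\}}{20}\right).
\end{equation}
Indeed, $(1/p-Q)_+\le(1/p-T)+(T-Q)_+$, and $u=1$ whenever $T<1/p$. So \eqref{red} remains true with $1/p$ in place of $T$. Multiplication by $p^{d+1}(1-p)$ then gives \eqref{key}, because $\min\{\delta_h^2,1\}\ge(q_h-p)^2$.

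Indices with $\delta_h\ge T$ do not affect the left-hand side of \eqref{red}, and we discard them. We have
\begin{equation}\label{cake}
\int_{\Omega'}(T-Q)_+=\int_{-\infty}^T\big|\Omega'\cap\{Q<r\}\big|\,dr,
\end{equation}
and $\{Q<r\}$ is a union of balls with squared radii $\rho_h(r)=x_h(r-\delta_h)_+$.

{\em The case $d=1$:} Bound the length of the union by $\sum_h2\sqrt{\rho_h(r)}$. Then \eqref{cake} is at most $2|C|\sum_h\sqrt{x_h(1-\delta_h/3)^3}$. By \eqref{x} with $t=3$,
$$
x\left(1-\tfrac\delta3\right)^3\le\left(1+\tfrac{2\delta}3\right)\left(1-\tfrac\delta3\right)^2=1-\tfrac{\delta^2}3+\tfrac{2\delta^3}{27}\le1-\tfrac{\delta^2}9 .
$$
The square root is at most $1-\delta^2/18$, and \eqref{red} follows.

{\em The case $d=2$:} Let $a$ be the inradius of $H$. Then $C=H\cap\{|z|^2\le T\}$ and $a^2\le T\le4a^2/3$. The mean of $|z|^2$ over $H$ is $5a^2/9$, and it is not less than the mean over $C$. Hence $a^2\ge9/5$.

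Let $Z$ be the squared distance from the origin to the boundary of $C$ in a uniformly random direction. Polar coordinates and \eqref{norm} give
\begin{equation}\label{Z}
|C|=\pi\,\E Z=\tfrac\pi2\,\E Z^2 .
\end{equation}
Since $9/5\le Z\le12/5$, we have $\E Z\,(2-\E Z)=\mathrm{Var}\,Z\le0.09$. Therefore
\begin{equation}\label{Znum}
\E Z\ge1.95,\qquad \E Z^2\ge3.9,\qquad |C|\ge1.95\,\pi .
\end{equation}

For $r<T$ put
$$
\lambda(r)=\sqrt{3\,(r/a^2-1)_+},\qquad \omega(r)=\pi-6\arctan\tfrac{\lambda(r)}{\sqrt3}.
$$
If $a^2<r<T$, then $0<\lambda(r)<1$, and each side of $H$ cuts off from the circle $|z|^2=r$ an arc of angle $2\arctan(\lambda(r)/\sqrt3)$. Thus $\omega(r)=\pi\,\P(Z>r)$ for all $r<T$. Splitting into triangles and sectors gives
$$
\big|H\cap\{|z|^2<r\}\big|=\lambda(r)|H|+r\,\omega(r),\qquad 0<r<T .
$$
Integrate this identity over $(0,T)$. The left-hand side gives $\int_C(T-|z|^2)\,dz=(T-1)|C|$, and the last term gives $|C|$ by \eqref{Z}. Consequently,
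\begin{equation}\label{lam}
\int_{-\infty}^T\lambda(r)\,dr=u\,(T-2).
\end{equation}

For $a^2<r<T$ we have $|\rho_h(r)/r-1|\le|\delta_h|$. The upper estimate follows from \eqref{x} with $t=r$, and it is trivial if $\delta_h\ge r$. For the lower estimate use $x_h\ge1$ if $\delta_h\ge0$, and $x_h\ge1+\delta_h$ if $\delta_h<0$.

We now estimate the integrand in \eqref{cake} by $\pi\sum_h\rho_h(r)$ for $r\le a^2$, and by Lemma \ref{discs} with $\lambda=\lambda(r)$ for $a^2<r<T$. Note that
$$
\int_{-\infty}^T\omega(r)\rho_h(r)\,dr=\tfrac\pi2\,x_h\,\E(Z-\delta_h)_+^2,\qquad \tfrac25\int_{a^2}^Tr\,dr\le0.504<\tfrac{|C|}{12}.
$$
Together with \eqref{Z} and \eqref{lam} this yields
$$
\int_{\Omega'}(T-Q)_+\le u(T-2)|\Omega'|+|C|\sum_h\Phi_h,\qquad
\Phi=x\,\frac{\E(Z-\delta)_+^2}{\E Z^2}+\tfrac1{12}\left(|\delta|-\tfrac16\right)_+ .
$$
It remains to show that $\Phi\le1-\min\{\delta^2,1\}/20$.

First, let $\delta\le3/2$. By \eqref{Z} and \eqref{Znum},
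$$
\frac{\E(Z-\delta)^2}{\E Z^2}=1-\delta+\frac{\delta^2}{\E Z^2}\le\left(1-\tfrac\delta2\right)^2+\tfrac{\delta^2}{156}.
$$
By \eqref{x} with $t=2$, we have $x(1-\delta/2)^2\le1-\delta^2/4$ and $x\le7$. Also $(|\delta|-\frac16)_+\le\frac32\delta^2$. Hence
$$
\Phi\le1-\left(\tfrac14-\tfrac7{156}-\tfrac18\right)\delta^2\le1-\tfrac{\delta^2}{20}.
$$
Second, let $3/2<\delta<T$. Then $(Z-\delta)_+\le Z(1-\delta/T)$. By \eqref{x} with $t=T\le12/5$,
$$
\Phi\le x\left(1-\tfrac\delta T\right)^2+\tfrac15\le\left(1+\tfrac{7\delta}{12}\right)\left(1-\tfrac{5\delta}{12}\right)+\tfrac15\le\tfrac{45}{64}+\tfrac15<\tfrac{19}{20}.
$$
This proves \eqref{red}.
\end{proof}

\section{The minimal variance}

We pass from constant to arbitrary densities by approximation, as is usual in quantization theory. A {\em step function} will mean a function which takes positive constant values on finitely many disjoint closed cubes (intervals or squares) and vanishes elsewhere. Step functions are dense among non-negative integrable functions. We shall also use a standard consequence of dominated convergence: if $\Psi$ is continuous and $0\le\Psi(b)\le b$, then $s\mapsto\int\Psi(s)$ is $L^1$-continuous on non-negative integrable functions.

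Let $m(b)=b\,M(p_c(b))$. This function is continuous, $0\le m(b)\le b$, and $m(b)=0$ for $b\le c$. By \eqref{pc}--\eqref{M},
\begin{equation}\label{Gamma}
\Gamma:=\int m(f)+\gamma\Lambda=\int_Su(1-p)^2f=1-\varphi-J .
\end{equation}

\begin{lemma}\label{local}
For each $K$ take at most $K$ pairs $(\mu_h,q_h)\in\R^d\times(0,1)$, and put
\begin{equation}\label{G}
\eps=(\Lambda/K)^{1/d},\qquad G(y)=\max_h\,g_{q_h}\!\left(\tfrac{y-\mu_h}{\eps}\right)_+ .
\end{equation}
Then for every integrable $s\ge0$,
$$
\limsup_{K\to\infty}\int Gs\le\int m(s)+\gamma\Lambda .
$$
\end{lemma}

\begin{proof}
Since $0\le G\le1$, we may assume that $s$ is a step function. For large $K$, each $\mu_h$ lies within distance $2\eps$ of at most one of its cubes. Let $b_h$ be the value of $s$ on that cube, and let $b_h=0$ if there is no such cube. The function $g_q$ is negative outside the unit ball, so the index $h$ does not affect $G$ on any other cube.

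On a cube where $s=b$, apply Theorem \ref{honey}, rescaled by $\eps$, with $p=p_c(b)$. Since $b\,\kappa(p_c(b))=\gamma\min\{1,b/c\}$, summation over the cubes gives
\begin{equation}\label{step}
\int Gs\le\int m(s)+\gamma\eps^d\sum_h\min\left\{1,\tfrac{b_h}c\right\}\left(1-\tfrac{(q_h-p_c(b_h))^2}{20}\right).
\end{equation}
The last term is at most $\gamma\eps^dK=\gamma\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\em Lower bound:} Take feasible designs with finite $D^2$. Define $\eps$ and $G$ by \eqref{G}, using the means and the sampling fractions of the sampled strata. Let $g(y)=g_{q_h}((y-\mu_h)/\eps)$ if $y$ belongs to a sampled stratum $U_h$, and $g(y)=0$ otherwise. Then $g\le G$, and
\begin{equation}\label{dual}
1-\varphi-\frac{D^2}{\eps^2}\le\sum_hW_h(1-q_h)-\frac{D^2}{\eps^2}=\int gf\le\int Gf .
\end{equation}
Lemma \ref{local} and \eqref{Gamma} give $\liminf D^2/\eps^2\ge J$, as required.

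{\em Upper bound:} Choose step functions $s_j$ which converge to $f\mathbf 1_S$ in $L^1$ and have no values in $(0,c)$. This is possible because $f\mathbf 1_S$ has no such values, so rounding them to the nearer of $0$ and $c$ at most doubles the error.

Fix $j$. Let $s_j$ have values $b_i$ on cubes $\Omega_i$, and put $p_i=p_c(b_i)$. For the moment $\eps>0$ is a free parameter. For each $i$, tile $\R^d$ with translates of $\eps p_iH_{p_i}$ and keep the tiles contained in $\Omega_i$. In each of them, the translate of $\eps p_iC_{p_i}$ is a stratum with sampling fraction $p_i$. The rest of $\R^d$ is one {\em take-all} stratum.

Bound $W_h\sigma_h^2$ by the second moment about the centre of the tile. For a bounded periodic function $\xi$ with mean $\bar\xi$, we have $\int_{\Omega_i}\xi(y/\eps)f(y)\,dy\to\bar\xi\int_{\Omega_i}f$. Hence, as $\eps\to0$,
\begin{align*}
\eps^d\cdot(\mbox{number of strata})&\to\Lambda_j:=\sum_i\ell(p_i)\,|\Omega_i|,\\
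\sum_hW_h(1-q_h)&\to1-\varphi_j:=\sum_iu(p_i)(1-p_i)\int_{\Omega_i}f,\\
\limsup D^2/\eps^2&\le J_j:=\sum_iu(p_i)p_i(1-p_i)\int_{\Omega_i}f .
\end{align*}
On $\Omega_i\setminus S$ we have $f\le c\le s_j$. Thus $\sum_i\int_{\Omega_i}|f-s_j|\le\|f\mathbf 1_S-s_j\|_1$. It follows that $\varphi_j\to\varphi$ and $J_j\to J$. Also $\Lambda_j\to\Lambda$, since $\gamma\ell(p_i)=\frac2d\,b_iu(p_i)p_i(1-p_i)$.

To meet the constraint on the sample size, fix $\eta\in(0,1)$ and multiply the fractions in the sampled strata by $1-\eta$. In the limit $\eps\to0$ this lowers $\sum_hW_hq_h$ by at least $\eta J_j$. So the constraint holds for large $j$ and then small $\eps$. Since $p_i\le1/2$, the variance grows by a factor of at most $(1+\eta)/(1-\eta)$. Choose $\eps$ so that there are at most $K$ strata and $K\eps^d\to\Lambda_j$. Then
$$
\limsup_{K\to\infty}K^{2/d}D_K^2\le\tfrac{1+\eta}{1-\eta}\,\Lambda_j^{2/d}J_j .
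$$
Finally, let $j\to\infty$ and $\eta\to0$.
\end{proof}

\section{The optimal sampling fractions}

Part (i) of Theorem \ref{gap} comes from the quadratic term in \eqref{key}. Part (ii) is obtained by perturbing the density in Lemma \ref{local}.

\begin{proof}[Proof of Theorem \ref{gap}]
We keep the notation of \eqref{dual}. By assumption $D^2/\eps^2\to J$. So \eqref{dual} and Lemma \ref{local} yield
\begin{equation}\label{tight}
\int gf\to\Gamma,\qquad\int Gf\to\Gamma,\qquad\int(G-g)f\to0 .
\end{equation}
Let $F_K$ be the set of points which belong to a sampled stratum and are farther than $2\eps$ from its mean. On $F_K$ we have $g\le-3(1-q^K)$, while $G\ge0$. Therefore
\begin{equation}\label{far}
\int_{F_K}\left(|g|+1-q^K\right)f\to0 .
\end{equation}

{\em Part (i):} Fix $\eta\in(0,c)$ and a step function $s$. With $b_h$ as in \eqref{step}, call a sampled stratum {\em bad} if $b_h\le c-\eta$ or $|q_h-p_c(b_h)|\ge\eta$. Its term in the sum in \eqref{step} is at most $1-\eta'$, where $\eta'=\min\{\eta/c,\eta^2/20\}$. By \eqref{step} and \eqref{tight},
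$$
\gamma\eta'\limsup_{K\to\infty}\,\eps^d\cdot(\mbox{number of bad strata})\le\|f-s\|_1+\int m(s)-\int m(f).
$$
The right-hand side tends to zero as $s\to f$ in $L^1$. Sets of small Lebesgue measure have small probability. Hence, by taking $s$ close to $f$ and then $K$ large, we can make each of the following events as improbable as we wish:
\begin{itemize}
\item $Y$ is within distance $2\eps$ of the mean of a bad stratum;
\item $|s(Y)-f(Y)|>\eta$ or $s(Y)=0$;
\item $Y\in F_K$ and $q^K(Y)\le1-\eta$.
\end{itemize}
For the last event we use \eqref{far}. If none of them occurs and $q^K(Y)\le1-\eta$, then almost surely $Y$ lies in a sampled stratum which is not bad and has $b_h=s(Y)$. Thus, with probability tending to one, either $q^K(Y)>1-\eta$, or there is a number $b$ with
$$
|b-f(Y)|\le\eta,\qquad b>c-\eta,\qquad|q^K(Y)-p_c(b)|<\eta .
$$
Since $\eta$ is arbitrary and $p_c$ is uniformly continuous, (i) follows.

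{\em Part (ii):} We first differentiate $m$. Apply Theorem \ref{honey} with parameter $p$ to the periodic pattern with parameter $p'$, in a cube whose side tends to infinity. This gives
$$
u(p')(1-p')^2\le M(p)+\kappa(p)\ell(p').
$$
Take $p=p_c(b)$ and $p'=p_c(b')$ with $b,b'>c$, and multiply by $b$. We obtain
$$
m(b)\ge m(b')+(b-b')\,u(p')(1-p')^2 .
$$
Exchanging $b$ and $b'$ and using continuity, we see that $m'(b)=u(p)(1-p)^2$ for $b>c$. In particular, $m$ is Lipschitz on $[0,\infty)$.

Let $B\subseteq\{f>c\}$ and $|t|<1$. Lemma \ref{local} with $s=(1+t\mathbf 1_B)f$, together with $g\le G$ and \eqref{tight}, gives
$$
\limsup_{K\to\infty}\ t\int_Bgf\le\int_B\big[m((1+t)f)-m(f)\big].
$$
Divide by $|t|$ and let $t\to0$ from both sides. By dominated convergence,
\begin{equation}\label{weak}
\int_Bgf\to\int_Bu(1-p)^2f .
\end{equation}

Next we show that $g$ may be replaced by $(1-q^K)^2$ in \eqref{weak}. For a sampled stratum put $\tau_h=\sigma_h/\eps>0$ and $\hat q_h=\min\{\tau_h,1\}$. The conditional mean of $g(Y)$ on $U_h$ is $e_h=(1-q_h)(1-\tau_h^2/q_h)$. Replacing $q_h$ by $\hat q_h$ changes this mean to $(1-\hat q_h)^2$. The increase is
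$$
\Delta_h=(1-\hat q_h)^2-e_h\ge(q_h-\hat q_h)^2/q_h ,
$$
with equality if $\tau_h\le1$. Lemma \ref{local}, applied to the pairs $(\mu_h,\hat q_h)$ with $\hat q_h<1$, and \eqref{tight} show that $\sum_hW_h\Delta_h\to0$. Moreover $|e_h-(1-q_h)^2|\le\Delta_h+2\sqrt{\Delta_h}$. Hence the function $v=g-(1-q^K)^2$ satisfies
$$
\sum_h\Big|\int_{U_h}vf\Big|\to0,\qquad\int_{F_K}|v|f\to0,\qquad|v|\le1+(G-g),
$$
where the second relation comes from \eqref{far}. Also $vf=0$ almost everywhere outside the sampled strata.

Let $\xi:\R^d\to[0,1]$ be a Lipschitz function. On $U_h\setminus F_K$ it differs from $\xi(\mu_h)$ by $O(\eps)$, so the three relations and \eqref{tight} give $\int\xi vf\to0$. Approximating $\mathbf 1_B$ by such functions in $L^1(f\,dy)$ and using the third relation, we get $\int_Bvf\to0$.

Finally, (i) and $p\le1/2$ imply that $(1-q^K)^2-(1-p)^2\mathbf 1\{q^K\le3/4\}\to0$ in probability. So \eqref{weak} becomes
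$$
\int_B(1-p)^2\big(\mathbf 1\{q^K\le3/4\}-u\big)f\to0 .
$$
This holds for every Borel $B\subseteq\{f>c\}$, so we may insert any bounded measurable factor in the integrand. The factor $(1-p)^{-2}$ gives (ii).
\end{proof}

\section{Revisiting the Dalenius and Hodges rule}

For one variable, Theorem \ref{main} has a simple form. On $S$, the sampling fraction $p\le1/3$ and the threshold $c$ are determined by
$$
p^2(1-p)f=\tfrac{2c}{27},\qquad\int_S(1-p)f=1-\varphi,
$$
and
$$
\lim_{K\to\infty}K^2D_K^2=\frac c{162}\left(\int_S\frac{dy}{p(y)}\right)^3 .
$$
The number of strata per unit length in our construction is proportional to $1/p$, and hence to $\sqrt{(1-p)f}$. The cum$\sqrt f$ rule is thus replaced by a cum$\sqrt{(1-p)f}$ rule on $S$, which stops where $p$ reaches $1/3$. Units outside $S$ are enumerated because their values are rare. For a decreasing density they form the upper tail, and for a normal density they form both tails.

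For uniform populations the lower bound holds for every number of strata.

\begin{proposition}\label{unif}
Let $f$ be uniform on a set $\Omega$ as in Theorem \ref{honey}. Then $K^{2/d}D_K^2\ge\Lambda^{2/d}J$ for every $K$. The values of the bound are given in Table \ref{tab}.
\end{proposition}

\begin{proof}
Theorem \ref{honey}, applied to $\Omega/\eps$ with $p=p_c(1/|\Omega|)$, gives $\int Gf\le\Gamma$ for every $K$. The bound follows from \eqref{dual}. Here $p$ is constant on $S$, and \eqref{thr} reads $u(p)(1-p)|S|=(1-\varphi)|\Omega|$, with $S=\Omega$ unless $p=\bar p$. Substitution in \eqref{LJ} gives the table.
\end{proof}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|l|c|c|}
\hline
$d$ & range of $\varphi$ & sampled strata & $p$ & $\Lambda^{2/d}J/|\Omega|^{2/d}$\\
\hline
1 & $(0,\frac13]$ & intervals & $\varphi$ & $\frac{1-\varphi}{12\varphi}$\\
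1 & $[\frac13,1)$ & intervals in a part of $\Omega$ & $\frac13$ & $\frac9{16}(1-\varphi)^3$\\
\hline
2 & $(0,\frac5{12}]$ & hexagons & $\varphi$ & $\frac5{18\sqrt3}\,\frac{1-\varphi}{\varphi}$\\
2 & $[\frac5{12},\varphi_*]$ & rounded hexagons & $u(p)(1-p)=1-\varphi$ & $\frac{(1-\varphi)^2}{(1-p)A(\alpha)}$\\
2 & $[\varphi_*,1)$ & discs & $\frac12$ & $\frac2\pi(1-\varphi)^2$\\
\hline
\end{tabular}
\caption{\label{tab}\footnotesize Asymptotically optimal designs for a uniform population. Here $\varphi_*=1-\pi/(4\sqrt3)\approx0.547$, and $\alpha$ is given by \eqref{alpha}.}
\end{table}

A {\em take-all} stratum can therefore be useful even when the population has no tails. For $d=1$ and $\varphi=1/2$, equal intervals with proportional allocation give the constant $1/12$. Enumerating a quarter of the population and sampling the rest at rate $1/3$ gives $9/128$, which is about $16\%$ less.

Surveys with two variables usually set a separate target for each variance. Write $D^2=D^2_{(1)}+D^2_{(2)}$ according to the two coordinates. Asymptotically, only the product of the targets matters.

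\begin{proposition}\label{two}
Let $d=2$ and $v_1,v_2>0$. Consider designs which are feasible in Problem \ref{probl} and satisfy $KD^2_{(1)}\le v_1$ and $KD^2_{(2)}\le v_2$. For all large $K$, such designs exist if $2\sqrt{v_1v_2}>\Lambda J$, and they do not exist if $2\sqrt{v_1v_2}<\Lambda J$.
\end{proposition}

\begin{proof}
The map $(y_1,y_2)\mapsto(ty_1,y_2/t)$ preserves area, so it does not change $c$, $\Lambda$ or $J$. For $t^4=v_2/v_1$ it turns both targets into $\sqrt{v_1v_2}$. Non-existence now follows from Theorem \ref{main}. For existence, use the construction in its proof. By the sixfold symmetry of $C_p$, each coordinate carries half of the moment \eqref{norm}. Hence each of the two variances obeys half of the upper bound obtained there.
\end{proof}

We finish with the classical criterion. If the finite population correction and the upper bounds are ignored, the variance under the Neyman allocation is proportional to $(\sum_hW_h\sigma_h)^2$. Let $\Sigma_K$ be the infimum of $\sum_hW_h\sigma_h$ over Borel partitions into $K$ strata, and let $\nu=5/(18\sqrt3)$.

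\begin{proposition}\label{neyman}
Let $d=2$. If $f$ is uniform on a convex polygon $\Omega$ with at most six sides, then $K\Sigma_K^2\ge\nu|\Omega|$ for every $K$. If $f$ is any density with compact support, then
$$
\lim_{K\to\infty}K\Sigma_K^2=\nu\left(\int f^{2/3}\right)^3 .
$$
\end{proposition}

Since $(\sum_hW_h\sigma_h)^2\le\sum_hW_h\sigma_h^2$, the first statement strengthens Fejes T\'oth's theorem for second moments.

\begin{proof}
For a partition with $\Sigma=\sum_hW_h\sigma_h$, take $q_h=\min\{1,\varphi\sigma_h/\Sigma\}$ in the strata with $W_h>0$. This allocation is feasible and has $D^2\le\Sigma^2/\varphi$. Hence $\Sigma_K^2\ge\varphi D_K^2$ for every $\varphi$. The first statement follows from Proposition \ref{unif} as $\varphi\to0$.

{\em Lower bound:} Fix $0<\eta<5/12$ and let $S'=\{y:\,p(y)\le\eta\}\subseteq S$. On $S'$ we have $u=1$ and $\ell=\nu/p^2$, and \eqref{thr} gives $\varphi\ge\int_{S'}pf$. By Theorem \ref{main} and H\"older's inequality,
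$$
\liminf_{K\to\infty} K\Sigma_K^2\ge\varphi J\Lambda\ge(1-\eta)\,\nu\left(\int_{S'}pf\right)^2\int_{S'}p^{-2}\ge(1-\eta)\,\nu\left(\int_{S'}f^{2/3}\right)^3 .
$$
As $\varphi\to0$, we have $c\to0$, and $S'$ increases to $\{f>0\}$. Then let $\eta\to0$.

{\em Upper bound:} Take a square grid. Let $\Omega_i$ be its squares of positive probability $P_i$, and let $\bar f$ be the average of $f$ over the squares. Cut $\Omega_i$ by a regular honeycomb into $K_i$ strata, where $K_i\sim KP_i^{2/3}/\sum_jP_j^{2/3}$ and $\sum_iK_i<K$. The mean of $|z|^2$ over a centred regular hexagon is $\nu$ times its area. By the Cauchy--Schwarz inequality and periodic averaging, the strata in $\Omega_i$ contribute at most $(1+o(1))P_i\sqrt{\nu|\Omega_i|/K_i}$ to $\sum_hW_h\sigma_h$. Thus $\limsup K\Sigma_K^2\le\nu(\int\bar f^{2/3})^3$. As the grid is refined, $\bar f\to f$ in $L^1$ with supports in a fixed bounded set, so $\int\bar f^{2/3}\to\int f^{2/3}$.
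\end{proof}

\section{Final remarks and conclusions}

For one and two variables and an arbitrary density, we found the leading term of the smallest variance attainable with many strata under the natural upper bounds on sample sizes. As in the allocation problem with given strata, the solution is governed by a single threshold. Here it is a level of the density. In the limit, units below this level are enumerated, and every sampling fraction other than $1$ is at most $1/3$ for one variable and at most $1/2$ for two.

The results are stated in the Dalenius model. They describe populations which are large compared with the number of strata, and they do not account for integer sample sizes or for a discrepancy between the stratification and study variables. For $d=2$ we showed that the hexagonal patterns attain the limit and that their sampling fractions are forced. We did not prove that the shapes of the strata are forced. The case $d\ge3$ is left open, since Lemma \ref{discs} depends on planarity.

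\vspace{5mm}\noindent
{\small
{\bf References}
\begin{enumerate}
\item Baillargeon, S., and Rivest, L.-P. (2011), ``The construction of stratified designs in R with the package stratification,'' {\em Survey Methodology}, 37(1), 53--65.
\item Ballin, M., and Barcaroli, G. (2026), ``R packages for optimal stratified sampling: A comparative review,'' {\em arXiv}, 2612.11531.
\item Blind, G. (1969), ``\"Uber Unterdeckungen der Ebene durch Kreise,'' {\em Journal f\"ur die reine und angewandte Mathematik}, 236, 145--173.
\item Bourne, D.P., and Cristoferi, R. (2021), ``Asymptotic optimality of the triangular lattice for a class of optimal location problems,'' {\em Communications in Mathematical Physics}, 387, 1549--1602.
\item Bourne, D.P., Peletier, M.A., and Theil, F. (2014), ``Optimality of the triangular lattice for a particle system with Wasserstein interaction,'' {\em Communications in Mathematical Physics}, 329, 117--140.
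\item Bourne, D.P., Schmitzer, B., and Wirth, B. (2018), ``Semi-discrete unbalanced optimal transport and quantization,'' {\em arXiv}, 1808.01962.
\item Dalenius, T. (1950), ``The problem of optimum stratification,'' {\em Skandinavisk Aktuarietidskrift}, 33, 203--213.
\item Dalenius, T., and Hodges, J.L. (1959), ``Minimum variance stratification,'' {\em Journal of the American Statistical Association}, 54, 88--101.
\item Fejes T\'oth, L. (1972), {\em Lagerungen in der Ebene, auf der Kugel und im Raum} (2nd ed.), Berlin: Springer.
\item Ghosh, S.P. (1963), ``Optimum stratification with two characters,'' {\em Annals of Mathematical Statistics}, 34, 866--872.
\item Glasser, G.J. (1962), ``On the complete coverage of large units in a statistical study,'' {\em Review of the International Statistical Institute}, 30, 28--32.
\item Graf, S., and Luschgy, H. (2000), {\em Foundations of Quantization for Probability Distributions}, Berlin: Springer.
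\item Gruber, P.M. (1999), ``A short analytic proof of Fejes T\'oth's theorem on sums of moments,'' {\em Aequationes Mathematicae}, 58, 291--295.
\item Hedlin, D. (1998), {\em On the Stratification of Highly Skewed Populations}, R\&D Report 1998:3, Statistics Sweden.
\item Lavall\'ee, P., and Hidiroglou, M.A. (1988), ``On the stratification of skewed populations,'' {\em Survey Methodology}, 14(1), 33--43.
\item Neyman, J. (1934), ``On the two different aspects of the representative method,'' {\em Journal of the Royal Statistical Society}, 97, 558--625.
\item Stenger, H., and Gabler, S. (2005), ``Combining random sampling and census strategies -- Justification of inclusion probabilities equal to 1,'' {\em Metrika}, 61, 137--156.
\item Weso\l owski, J., Wieczorkowski, R., and W\'ojciak, W. (2021), ``Optimality of the recursive Neyman allocation,'' {\em arXiv}, 2105.14486.
\end{enumerate}
}

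\appendix
\section{Appendix: The area covered by unequal discs}

The first two steps below are classical, see Fejes T\'oth (1972), and we include them for completeness. The third step uses the fact that the number of sides of a polygon is an integer. This idea is familiar from packings of discs with not too different radii, see Blind (1969).

\begin{proof}[Proof of Lemma \ref{discs}]
For $0\le\theta<\pi/2$ and real $k\ge3$ put
$$
\psi(\theta)=\arctan(\lambda\tan\theta),\qquad\omega_k=\pi-k\,\psi(\pi/k).
$$
Then $\omega_6>0$ is the coefficient of $\sum_h\rho_h$ in the lemma. We have
\begin{equation}\label{psi}
\psi''(\theta)=\frac{\lambda(1-\lambda^2)\sin2\theta}{(\cos^2\theta+\lambda^2\sin^2\theta)^2}.
\end{equation}
So $\psi$ is convex, and $\psi''$ is increasing on $[0,\pi/4]$.

{\em One polygon:} We claim that a convex $k$-gon $P$ and a disc $B$ with squared radius $\rho$ satisfy
\begin{equation}\label{one}
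|P\cap B|\le\lambda|P|+\rho\,\omega_k .
\end{equation}
Moving the centre of $B$ to the nearest point of $P$ does not decrease $|P\cap B|$. By continuity, we may assume that the centre is interior to $P$. Joining it to the vertices splits $P$ into triangles with apex angles $2\theta_i$, where $\sum_i\theta_i=\pi$.

Consider one of these triangles, with apex angle $2\theta$ and altitude $a$. Let $\zeta$ be the angle between the altitude and the bisector of the apex angle. For $t\le\theta$, the part of the triangle within angle $t$ of the bisector has area
$$
\tfrac{a^2}2\big(\tan(\zeta+t)-\tan(\zeta-t)\big)=\frac{a^2(1+\tan^2\zeta)\tan t}{1-\tan^2\zeta\,\tan^2t}.
$$
For $t=\psi(\theta)$ this is at most $\lambda$ times the area of the triangle. The rest of the triangle meets $B$ within two sectors of total area $\rho(\theta-\psi(\theta))$. Summing over the triangles and using the convexity of $\psi$, we obtain \eqref{one}.

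{\em The partition:} Removing a disc does not increase the right-hand side in the lemma, so we may assume that the centres $z_h$ are distinct. Let $P_h$ be the set of points of $\Omega$ at which the index $h$ minimizes $|z-z_h|^2-\rho_h$. The cells $P_h$ with non-empty interior are convex polygons which tile $\Omega$, and the sums below run over these cells. A point of $P_h$ covered by any of the discs is covered by $B_h$. If $P_h$ has $k_h$ sides, \eqref{one} gives
\begin{equation}\label{sum}
\Big|\Omega\cap\bigcup_hB_h\Big|\le\lambda|\Omega|+\sum_h\rho_h\,\omega_{k_h}.
\end{equation}
Moreover,
\begin{equation}\label{euler}
\sum_h(k_h-6)\le0 .
\end{equation}
To see this, give an angle of size $\theta$ the weight $\theta-2\pi/3$. The angles of a convex $k$-gon have total weight $(k-6)\pi/3$. At a vertex of a cell which is not a vertex of $\Omega$, either at least three angles add up to $2\pi$, or at least two add up to $\pi$. Their total weight is not positive. At a vertex of $\Omega$, the total weight is at most the weight of the angle of $\Omega$. Since $\Omega$ has at most six sides, \eqref{euler} follows.

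{\em The number of sides:} The derivative of $\omega_k$ with respect to $k$ is $\chi(\pi/k)$, where
$$
\chi(\theta)=\theta\psi'(\theta)-\psi(\theta)=\int_0^\theta t\,\psi''(t)\,dt .
$$
Hence $\omega_k$ is concave in $k$, and $\chi(\theta)/\theta^2$ is increasing on $(0,\pi/4]$. Put $\beta=\chi(\pi/6)>0$. The derivative of $\omega_k$ is at most $36\beta/k^2$ for $k\ge6$, and at least $36\beta/k^2$ for $5\le k\le6$. Integrating, and using concavity for $k=3,4$, we get
$$
\omega_k-\omega_6\le6\beta\left(1-\tfrac6k\right)\quad\mbox{for }k\ge7,\qquad
\omega_k-\omega_6\le-\tfrac65\beta\,(6-k)\quad\mbox{for }k=3,4,5 .
$$
Therefore $\rho(\omega_k-\omega_6)-r\beta(k-6)$ is at most
\begin{align*}
6\beta\left(1-\tfrac6k\right)\left(\rho-\tfrac{kr}6\right)&\le6\beta\left(\rho-\tfrac{7r}6\right)_+&&\mbox{for }k\ge7,\\
\tfrac65\beta\,(6-k)\left(\tfrac{5r}6-\rho\right)&\le6\beta\left(\tfrac{5r}6-\rho\right)_+&&\mbox{for }k=3,4,5 .
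\end{align*}
Thus, for every integer $k\ge3$,
\begin{equation}\label{tangent}
\rho\,\omega_k\le\rho\,\omega_6+r\beta(k-6)+6\beta\left(|\rho-r|-\tfrac r6\right)_+ .
\end{equation}
On $[0,\pi/6]$ the denominator in \eqref{psi} is at least $9/16$. Also $\lambda(1-\lambda^2)\le2/(3\sqrt3)$ and $\sin2\theta\le2\theta$. Hence
$$
6\beta\le6\cdot\frac2{3\sqrt3}\cdot\frac{16}9\cdot\frac23\left(\frac\pi6\right)^3<\frac25 .
$$
Inserting \eqref{tangent} in \eqref{sum} and using \eqref{euler} completes the proof.
\end{proof}

\end{document}
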